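# THE WORST-CASE ERROR OF SIMULTANEOUS ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous Orthogonal Matching Pursuit approximates $K$ signals using one common set of atoms. For a dictionary of coherence $\mu<1/(2T)$, Tropp, Gilbert, and Strauss bounded its squared error after $T$ iterations by a multiple of the optimal $T$-term squared error. Their factor grows like $KT$.

This paper removes the factor $T$ and determines the cost of removing the factor $K$. When $\mu T$ stays bounded away from $\frac12$, the algorithm matches the optimal error, with constant one, after $O(KT+\mu K^2T^2)$ iterations. The same order of iterations is necessary to reach any fixed constant. The dependence on the distance to the coherence threshold is also sharp. For large problems in which the quadratic term dominates, we compute the exact limiting trade-off between error and iterations.

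## 1. INTRODUCTION

Signals are vectors in $\mathbb C^d$. The conjugate transpose is marked by $^*$, and the $\ell_p$ and Frobenius norms are written $\|\cdot\|_p$ and $\|\cdot\|_{\rm F}$. A *dictionary* is a finite spanning family of unit vectors $\{\varphi_\omega:\omega\in\Omega\}$, its *atoms*. Given $\mu>0$, it has *coherence at most* $\mu$ if $|\varphi_\omega^*\varphi_{\omega'}|\le\mu$ whenever $\omega\ne\omega'$.

Arrange $K$ input signals as the columns of a $d\times K$ matrix $S$. Among all matrices whose columns lie in the span of a common set of $T$ atoms, let $A_{\rm opt}$ be closest to $S$. Define
$$\sigma=\|S-A_{\rm opt}\|_{\rm F},\qquad \theta=1-(2T-1)\mu .$$

Let $A_n$ be the output of Simultaneous Orthogonal Matching Pursuit (S-OMP) after $n\ge T$ iterations. We study the least constant $\Gamma(n)=\Gamma(n;K,T,\mu)$ for which
$$\|S-A_n\|_{\rm F}^2\le\Gamma(n)\,\sigma^2$$
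holds in every dimension, for every dictionary of coherence at most $\mu$, every input, and every way of breaking ties. Tropp, Gilbert, and Strauss [1, Thm. 1] proved that
$$\Gamma(T)\le 1+\frac{KT(1-\mu T)}{(1-2\mu T)^2}\qquad\text{when }\mu T<\tfrac12 .\tag{1}$$
Their journal paper [2] gives a bound of the same form in terms of cumulative coherence. Our first result replaces (1) with a bound of the correct order.

**Theorem 1** *If $\theta>0$, then*
$$\Gamma(T)\le(1+2\mu T)^5\,\frac K{\theta^3}.$$
*If $K,T\ge2$ and $\mu T<\frac12$, then $\Gamma(T)\ge\max\{K,\ K/(1000\,\theta^3)\}$.*

In particular, $\Gamma(T)/K\to1$ as $\mu T\to0$. The factor $K$ can therefore be removed only by running the algorithm longer. Our main result says how much longer.

**Theorem 2** *If $\theta>0$, then $\|S-A_n\|_{\rm F}\le\|S-A_{\rm opt}\|_{\rm F}$ whenever*
$$n\ \ge\ 13\,KT+48\,\frac{\mu K^2T^2}{\theta^3}.$$
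*If $K,T\ge2$ and $\mu T<\frac12$, then for every $n\ge T$,*
$$\Gamma(n)\ \ge\ \max\left\{1,\ \frac{KT}n,\ \frac{KT}{1000}\sqrt{\frac{\mu}{\theta^3n}}\right\}.$$

Thus, for each fixed $C\ge1$, the first $n$ with $\Gamma(n)\le C$ has order $KT+\mu K^2T^2/\theta^3$. For an orthonormal basis the count is linear in $K$, but any positive coherence eventually makes it quadratic. In the quadratic regime we can also identify the constants.

**Theorem 3** *Let the parameters vary so that $T\to\infty$, $T/K\to0$, $\mu T\to0$, and $\mu KT\to\infty$. If $KT\sqrt{\mu/n}\to z\in(0,\infty)$, then*
$$\Gamma(n)\ \longrightarrow\ \begin{cases}1,&z\le1,\\[2pt] \dfrac{z^2}{2z-1},&z>1.\end{cases}$$
*Moreover, the first $n$ with $\Gamma(n)=1$ is $(1+o(1))\,\mu K^2T^2$.*

The choice $K=T^2$, $\mu=T^{-2}$ is one example of this regime.

The closest earlier improvements on bounds like (1) concern a single signal. Tropp [3] obtained $\Gamma(T)\le1+6T$ for $K=1$ and $\mu T\le\frac13$. Following Donoho, Elad, and Temlyakov [4], Livshitz [5] removed the dependence on $T$ by allowing extra iterations: $\Gamma(2T)\le9$ for $K=1$ and $\mu T\le\frac1{20}$. Zhang [6] and Cohen, Dahmen, and DeVore [7] obtained constant factors under a restricted isometry hypothesis.

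The result in [7] allows a selection that is only within a factor $\kappa$ of the best. It uses $O(T/\kappa^2)$ iterations and a restricted isometry of the same order. Since S-OMP selects within a factor $K^{-1/2}$ of the best Euclidean correlation, one might expect $O(KT)$ iterations to suffice. Theorem 2 shows that this fails when $\mu KT$ is large. Later studies of S-OMP itself, such as [8, 9], address support recovery. We know of no earlier sharp estimate of $\Gamma(n)$ for several signals and positive coherence.

Section 2 recalls the algorithm. Section 3 proves the upper bounds in the three theorems, and Section 4 constructs the matching examples.

## 2. THE ALGORITHM

We analyze the procedure of [1] without modification.

**Algorithm 4 (S-OMP)**

INPUT: A signal matrix $S$ and an iteration count $n$.

OUTPUT: An index set $\Lambda_n$, an approximation $A_n$, and a residual $R_n$.

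PROCEDURE: Start from $\Lambda_0=\emptyset$ and $R_0=S$. For $t=0,\dots,n-1$:

1. Choose an index $\lambda_{t+1}$ that maximizes the *score* $\|\varphi_\omega^*R_t\|_1$.
2. Put $\Lambda_{t+1}=\Lambda_t\cup\{\lambda_{t+1}\}$, and let $P_{t+1}$ project orthogonally onto the span of these atoms.
3. Put $A_{t+1}=P_{t+1}S$ and $R_{t+1}=S-A_{t+1}$.

If the residual vanishes, the algorithm halts and all upper bounds are trivial, so we disregard this case. Write $P_0=0$ and $Q_t=I-P_t$, and let $u_t$ be the largest score against $R_t$. The vectors
$$q_t=Q_t\varphi_{\lambda_{t+1}}/\|Q_t\varphi_{\lambda_{t+1}}\|_2$$
are orthonormal. For each canonical basis vector $\mathbf e_k$,
$$\|R_t\mathbf e_k\|_2^2-\|R_{t+1}\mathbf e_k\|_2^2=|q_t^*R_t\mathbf e_k|^2\ge|\varphi_{\lambda_{t+1}}^*R_t\mathbf e_k|^2.\tag{2}$$
Summing over $k$ gives
$$\|R_t\|_{\rm F}^2-\|R_{t+1}\|_{\rm F}^2\ge u_t^2/K.\tag{3}$$

## 3. PROOF OF CORRECTNESS

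The argument in [1] stops at the first selection of a non-optimal atom. We continue past that point. Each such selection forces the algorithm to capture part of the optimal residual, and the captured energy bounds the coefficients of the optimal atoms that remain. This kind of accounting was used for one signal by Livshitz [5].

Assume $\theta>0$ and put $L=1+1/\mu$, so that $\mu L=1+\mu$ and $L-2T=\theta/\mu$. Write
$$S=\sum_{\omega\in\Lambda_{\rm opt}}\varphi_\omega x_\omega+E,$$
where $|\Lambda_{\rm opt}|=T$, the $x_\omega$ are row vectors, and $E=S-A_{\rm opt}$. The columns of $E$ are orthogonal to the optimal atoms. Call an iteration a *miss* if it selects an index outside $\Lambda_{\rm opt}$. Define
$$M_t=\Lambda_{\rm opt}\setminus\Lambda_t,\qquad a_t=\max_{\omega\in M_t}\|x_\omega\|_1,\qquad \tau_t=\|P_tE\|_{\rm F},$$
with $a_t=0$ if $M_t$ is empty. Then $a_t$ is nonincreasing, $\tau_t$ is nondecreasing and at most $\sigma$, and
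$$R_t=\sum_{\omega\in M_s}Q_t\varphi_\omega x_\omega+Q_tE\qquad(s\le t).\tag{4}$$
In particular, $a_t=0$ implies $\|R_t\|_{\rm F}\le\sigma$.

The first lemma is a form of the estimates for projected atoms of Herzet, Soussen, Idier, and Gribonval [10]. We include a proof.

**Lemma 5** *If $t<L-1$ and $\omega,\omega'\notin\Lambda_t$, then*
$$\bigl|\varphi_\omega^*Q_t\varphi_{\omega'}-(1+\mu)\delta_{\omega\omega'}\bigr|\le\frac{1+\mu}{L-t},\qquad \|P_t\varphi_\omega\|_2\le\gamma_t:=\sqrt{\frac{\mu t}{L-t}}.$$

**Proof.** Write the Gram matrix of the projected unselected atoms as $(1+\mu)(I-H)$. At $t=0$, every entry of $H$, including the diagonal, has modulus at most $1/L$. Projecting out atom $\lambda$ replaces $H_{\omega\omega'}$ by
$$H_{\omega\omega'}+\frac{H_{\omega\lambda}H_{\lambda\omega'}}{1-H_{\lambda\lambda}}.$$
An entrywise bound $1/D$ with $D>1$ thus becomes $1/(D-1)$. The first claim follows by induction. Its diagonal case gives $\|P_t\varphi_\omega\|_2^2\le\mu L/(L-t)-\mu=\gamma_t^2$. □

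For $t<L-1$, set $\beta_t=(1+\mu)|M_t|a_t/(L-t)$. By (4) and Lemma 5, if iteration $t+1$ is a miss, then
$$u_t\le\beta_t+\sqrt K\,\|q_t^*E\|_2.\tag{5}$$
For $\omega\in M_t$ we have $\varphi_\omega^*Q_tE=-\varphi_\omega^*P_tE$, and therefore
$$\varphi_\omega^*R_t=(1+\mu)x_\omega+y+y',\qquad\|y\|_1\le\beta_t,\quad\|y'\|_2\le\gamma_t\tau_t.\tag{6}$$

**Lemma 6** *Suppose that the first $s$ iterations contain at least $b\ge1$ misses, where $(b-1)\mu\le\theta$. Put $\gamma=\gamma_{\min\{s,\,T+b-2\}}$. Then*
$$a_s\le\sqrt{\frac Kb}\ \frac{1+\gamma\sqrt b}{\theta-(b-1)\mu/2}\ \tau_s.\tag{7}$$
*If also $b\le b_0:=\lfloor\theta/(2\mu)\rfloor+1$, then*
$$a_s^2\le\frac{6K}{\theta^2b}\,\tau_s^2.\tag{8}$$

**Proof.** We may assume $M_s\ne\emptyset$. For $0\le j<b$, let iteration $t+1$ be the miss that has exactly $j$ misses before it. Then
$$t=j+T-|M_t|\le T+b-2\le L-T-1,$$
so Lemma 5 applies. Since $j\le L-2T$,
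$$\frac{|M_t|}{L-t}=\frac{|M_t|}{L-j-T+|M_t|}\le\frac T{L-j},$$
and
$$(1+\mu)\Bigl(1-\frac{2T}{L-j}\Bigr)\ge\mu(L-j-2T)=\theta-j\mu\ge0.$$
Apply (6) to an index attaining $a_t$, and compare its score with (5). This yields
$$(\theta-j\mu)\,a_s\le(1+\mu)a_t-2\beta_t\le\sqrt K\,\bigl(\|q_t^*E\|_2+\gamma\tau_s\bigr).$$
Now sum over $j$. The $b$ vectors $q_t$ are orthonormal and lie in the range of $P_s$, so the terms $\|q_t^*E\|_2$ sum to at most $\sqrt b\,\tau_s$. This proves (7).

If $b\le b_0$, then $T+b-2\le L/2-1$, so $\gamma^2\le\mu(L-2)/(L+2)\le\mu/(1+\mu)$. Also $\mu b\le\theta/2+\mu\le(1+\mu)/2$. Hence $\gamma^2b\le\frac12$, while $\theta-(b-1)\mu/2\ge3\theta/4$. Since $\frac{16}9(1+2^{-1/2})^2<6$, we obtain (8). □

**Proof of Theorem 1, upper bound.** Put $\delta=\mu T<1$ and $m=|M_T|$. The first $T$ iterations contain exactly $m$ misses, and we may assume $m\ge1$. Since $L>2T$, we have $\gamma_T\sqrt T\le\sqrt2\,\delta$.

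Take $b=\lceil\theta m\rceil\le m$, so that $(b-1)\mu\le\theta\delta$. Using $(1-\delta/2)^{-1}\le1+\delta$ in (7), we find
$$\sqrt m\,a_T\le B\tau_T,\qquad B=\sqrt{K/\theta^3}\,(1+\sqrt2\,\delta)(1+\delta)\ge1.$$
Let $F=\sum_{\omega\in M_T}\varphi_\omega x_\omega$. Gershgorin's theorem and Lemma 5 give
$$\|F\|_{\rm F}^2\le(1+\delta)B^2\tau_T^2,\qquad\|P_TF\|_{\rm F}\le m\gamma_Ta_T\le\sqrt2\,\delta B\tau_T.$$
Because $F$ is orthogonal to $E$,
$$\begin{aligned}\|R_T\|_{\rm F}^2&=\|F\|_{\rm F}^2+\sigma^2-\|P_T(F+E)\|_{\rm F}^2\\&\le\sigma^2-\tau_T^2+\|F\|_{\rm F}^2+2\tau_T\|P_TF\|_{\rm F}\\&\le\sigma^2-\tau_T^2+(1+\delta+2\sqrt2\,\delta)B^2\tau_T^2\\&\le(1+\delta+2\sqrt2\,\delta)B^2\sigma^2.\end{aligned}$$
The last coefficient is $K/\theta^3$ times five factors of the form $1+c_i\delta$, with $\sum c_i=3+4\sqrt2<10$. The inequality of arithmetic and geometric means bounds their product by $(1+2\delta)^5$. □

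Beyond about $1/\mu$ iterations, the selected atoms may be arbitrarily ill conditioned. For that stage we adapt the recursion of DeVore and Temlyakov [11] and Barron, Cohen, Dahmen, and DeVore [12], which needs no incoherence. It is essential to keep the negative term $-\tau_s^2$ in (10).

**Lemma 7** *Let $s\le t$ and $0<\nu\le1$. Let a prime denote restriction to any fixed set of columns, and suppose that $\|x_\omega'\|_\infty\le\alpha$ for all $\omega\in M_s$. Then*
$$\|Q_sE'\|_{\rm F}^2\ge(2\nu-\nu^2)\|R_t'\|_{\rm F}^2-2\nu T\alpha u_t.\tag{9}$$
*Furthermore, for each $h\ge1$,*
$$\|R_{s+h}\|_{\rm F}^2\le\sigma^2-\tau_s^2+\frac{4KT^2a_s^2}h.\tag{10}$$

**Proof.** Expanding $\|Q_tE'-\nu R_t'\|_{\rm F}^2\ge0$ gives
$$\|Q_sE'\|_{\rm F}^2\ge\|Q_tE'\|_{\rm F}^2\ge2\nu\operatorname{Re}\langle Q_tE',R_t'\rangle-\nu^2\|R_t'\|_{\rm F}^2.$$
By (4), the inner product equals $\|R_t'\|_{\rm F}^2-\sum_{\omega\in M_s}\langle x_\omega',\varphi_\omega^*R_t'\rangle$. The sum has modulus at most $T\alpha u_t$, which proves (9).

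Put $D_t=\|R_t\|_{\rm F}^2-(\sigma^2-\tau_s^2)$. This sequence is nonincreasing, and we may assume $D_{s+h}>0$. Taking all columns and $\nu=1$ in (9) gives $D_t\le2Ta_su_t$. By (3), for $s\le t<s+h$,
$$\frac1{D_{t+1}}-\frac1{D_t}\ge\frac{D_t-D_{t+1}}{D_t^2}\ge\frac1{4KT^2a_s^2}.$$
Summation gives (10). □

**Proof of Theorem 2, upper bound.** Take $b=\min\{b_0,5KT\}$ and $s=T-1+b$. If $M_s$ is empty, we are done. Otherwise the first $s$ iterations contain at least $b$ misses. By (8) and (10), $\|R_{s+h}\|_{\rm F}\le\sigma$ for $h=\lceil24K^2T^2/(\theta^2b)\rceil$. Here
$$s+h\le6KT+\frac{24K^2T^2}{\theta^2b}.$$
If $b=b_0$, then $b>\theta/(2\mu)$, and the last term is at most $48\mu K^2T^2/\theta^3$. Otherwise $b=5KT\le\theta/(2\mu)$, so $\mu T\le\theta/10$. Together with $\theta\ge1-2\mu T$, this gives $\theta\ge5/6$, and the last term is at most $7KT$. □

To reach the exact constant, we treat separately the few columns in which the remaining optimal coefficients are large.

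**Proof of Theorem 3, upper bound.** It suffices to consider inputs with $\|R_n\|_{\rm F}>\sigma$, so that $a_t>0$ for $t\le n$. Fix $0<\varepsilon<\frac14$. Constants in $O(\cdot)$ depend only on $z$. All statements hold sufficiently far along the sequence of parameters, uniformly in the dictionary and input. Note that $\theta\to1$, $K\to\infty$, and $\mu n\to\infty$.

*Step 1: the remaining coefficients.* Set $b=\lfloor(1-\varepsilon)/\mu\rfloor$ and $s=T-1+b$. Then $s=o(n)$ and $L-s\ge\varepsilon/(2\mu)$. The first $s$ iterations contain at least $b\ge b_0$ misses. By (8), $\tau_s>0$, and we scale the input so that $\tau_s=1$. Applying (8) with $b_0$ gives $a_s=O(\sqrt{\mu K})$.

Let $b_1=\lceil\varepsilon/\mu\rceil\le b_0$. Among the misses numbered $b_1+1,\dots,b$, there is one, at iteration $t+1$ say, with $\|q_t^*E\|_2^2\le1/(b-b_1)$. Applying (8) with $b_1$ gives $a_t=O(\sqrt{\mu K/\varepsilon})$. Since $\mu T\to0$ and $K\to\infty$, both $\beta_t$ and $\gamma_t$ are $o(\sqrt{\mu K})$.

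A score is at least the modulus of any one of its entries. Hence (5) and (6) imply
$$\alpha:=\max_{\omega\in M_s}\|x_\omega\|_\infty\le2\beta_t+\gamma_t+\sqrt{\frac K{b-b_1}}\le(1+O(\varepsilon))\sqrt{\mu K}.\tag{11}$$

*Step 2: an early iteration with a small score.* Put $h=\lceil\varepsilon n\rceil$. Since $KT^2a_s^2=O(n)$ and $\|R_n\|_{\rm F}>\sigma$, inequality (10) gives
$$\|R_{s+h}\|_{\rm F}^2-\|R_n\|_{\rm F}^2=O(1/\varepsilon).\tag{12}$$
By (3), some $v\in[s+h,s+2h)$ has $u_v^2=O(K/(\varepsilon^2n))$. Thus $Ta_su_v=O(1/\varepsilon)$ and $n-v\ge(1-3\varepsilon)n$.

*Step 3: heavy and light columns.* Call column $k$ *heavy* if $|x_\omega\mathbf e_k|>\varepsilon^2a_s$ for some $\omega\in M_s$, and *light* otherwise. At most $T/\varepsilon^2=o(K)$ columns are heavy. We mark restriction to the heavy columns by one prime and to the light columns by two. Define
$$u=\min_{v\le t<n}u_t,\qquad w=u\sqrt{(n-v)/K},\qquad\Delta_k=\|R_v\mathbf e_k\|_2^2-\|R_n\mathbf e_k\|_2^2.$$
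Minkowski's inequality and (2) give $u\sqrt{n-v}\le\sum_k\sqrt{\Delta_k}$. By (12), $\sum_k\Delta_k=O(1/\varepsilon)$, so the heavy columns contribute $o(\sqrt K)$ to $\sum_k\sqrt{\Delta_k}$. The Cauchy–Schwarz inequality on the light columns now yields
$$w^2\le\|R_v''\|_{\rm F}^2-\|R_n''\|_{\rm F}^2+o(1).$$
Apply (9) to the light columns, with $t=v$, $\nu=1$, and entry bound $\varepsilon^2a_s$. We get
$$\|Q_sE''\|_{\rm F}^2\ge\|R_v''\|_{\rm F}^2-O(\varepsilon)\ge\|R_n''\|_{\rm F}^2+w^2-O(\varepsilon).$$
Next apply (9) to the heavy columns, at a time when $u_t=u$. By (11),
$$\|Q_sE'\|_{\rm F}^2\ge(2\nu-\nu^2)\|R_n'\|_{\rm F}^2-2\nu(1+O(\varepsilon))zw.$$
Add these inequalities, use $\sigma^2=1+\|Q_sE\|_{\rm F}^2$, and minimize over $w$. The result is
$$\sigma^2\ge(2\nu-\nu^2)\|R_n\|_{\rm F}^2+1-\nu^2z^2-O(\varepsilon).$$

If $0<\nu\le1$ and $\nu z<1$, a small choice of $\varepsilon$ shows that eventually $\Gamma(n)\le(2\nu-\nu^2)^{-1}$. For $z<1$, take $\nu=1$, which gives $\Gamma(n)\le1$ with no error term. For $z\ge1$, let $\nu\uparrow1/z$. □

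## 4. WORST-CASE EXAMPLES

We begin with an orthonormal basis. Give $T$ atoms the coefficient row $(1,0,\dots,0)$, and give $n$ other atoms a row with every entry equal to $(1+\varepsilon)/K$. S-OMP selects the latter atoms and leaves squared error $T$, whereas $\sigma^2\le n(1+\varepsilon)^2/K$. If instead all $d$ atoms have the same nonzero row, the ratio of squared errors is $(d-n)/(d-T)$. Letting $\varepsilon\to0$ in the first example and $d\to\infty$ in the second gives
$$\Gamma(n)\ge\max\{1,KT/n\}.\tag{13}$$

All remaining lower bounds come from one construction. It uses equiangular atoms, as do the examples for exact recovery in [10]. A small perturbation, spread over $K-1$ signals, makes S-OMP select atoms whose span nearly contains the first signal. The optimal atoms then have very low scores, so a second small perturbation keeps them from being selected for a long time.

**The dictionary.** Assume $K,T\ge2$ and $\mu T<\frac12$, so that $\theta>\mu$. Choose a real number $\ell\ge L$ and integers $1\le b\le m<\ell-T$ and $g\ge0$. Put
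$$c=\frac\ell{\ell-1}\le\frac54,\qquad\rho=1-\frac T{\ell-m}\in(0,1).$$
Take $T+m$ unit vectors with Gram matrix $c(I-J/\ell)$, where $J$ is the all-ones matrix. This matrix is positive definite and has norm $c$. Its off-diagonal entries have modulus $1/(\ell-1)\le\mu$.

Call $T$ of these vectors *targets*, and call the others, $\psi_1,\dots,\psi_m$, *decoys*. Adjoin $g$ orthonormal *fillers* $\chi_1,\dots,\chi_g$, orthogonal to all of them. Together these atoms form a basis of $\mathbb C^{T+m+g}$.

By the recursion in Lemma 5, projecting out $t$ of the equiangular atoms leaves the others with Gram matrix
$$c\bigl(I-J/(\ell-t)\bigr).\tag{14}$$
Let $f$ be the sum of the targets, and let $\tilde f$ be its component orthogonal to the decoys. By (14), $\tilde f$ has inner product $c\rho$ with each target, and $\|\tilde f\|_2^2=c\rho T$.

**The input.** Choose $\eta>0$, $\xi\ge0$, and $\kappa>(1+\xi)c\rho$. Define rows in $\mathbb C^{K-1}$ by
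$$y_j=\frac\eta{K-1}\bigl(\mathrm e^{2\pi\mathrm ijk/(K-1)}\bigr)_{k=1}^{K-1}\quad(j\le b),\qquad y_j=0\quad(j>b).$$
Call the first $b$ decoys *loaded*. With $\mathbf 1$ the all-ones row of length $K-1$, set
$$S=\Bigl[\ f+\xi\tilde f\ \Bigm|\ \sum_j\psi_jy_j+\frac\kappa{K-1}\sum_i\chi_i\mathbf 1\ \Bigr].$$
Comparison with the $T$-term approximation $[\,f\mid0\,]$ shows that
$$\sigma^2\le\xi^2c\rho T+\frac{cb\eta^2+g\kappa^2}{K-1}.\tag{15}$$

**Lemma 8** *Put $r=\lceil b/(K-1)\rceil$ and $\zeta=\sqrt{r/(\ell-b)}$. Assume that*

*(a) $\eta(1-\zeta)>1-2T/\ell+\xi\rho$, and*

*(b) either $b=m$, or else $\xi=0$ and $\ell-b<2T$.*

*Then S-OMP selects every decoy and filler before any target. Consequently,*
$$\|R_n\|_{\rm F}^2\ge(1+\xi)^2c\rho T\qquad(n\le m+g).\tag{16}$$

**Proof.** Selecting a filler does not change the score of any other atom. Suppose that only fillers and loaded decoys have been selected, and that $p\ge1$ loaded decoys remain. Put $D=\ell-b+p\le\ell$, and let $Y$ be the sum of their rows. By (14), an unselected decoy $\psi_j$ and a target have the respective scores
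$$c\Bigl(\frac TD+\Bigl\|y_j-\frac YD\Bigr\|_1\Bigr),\qquad c\Bigl(1-\frac TD+\xi\rho+\frac{\|Y\|_1}D\Bigr).\tag{17}$$

Any two loaded rows are equal or orthogonal, and each occurs at most $r$ times. Hence
$$\|Y\|_1\le\sqrt{K-1}\,\|Y\|_2\le\eta\sqrt{pr}.$$
Since $D\ge2\sqrt{p(\ell-b)}$, we get $\|Y\|_1/D\le\eta\zeta/2$. Condition (a) forces $\zeta<1$, and loaded rows have $\|y_j\|_1=\eta$. Thus each remaining loaded decoy strictly outscores every unloaded decoy and, by (a), every target. By induction, the loaded decoys are selected before these other atoms.

If unloaded decoys then remain, their scores are given by (17) with $Y=0$, $\xi=0$, and $T<D<2T$. They too outscore the targets. Once all decoys are selected, each target has score $(1+\xi)c\rho$, which is less than the score $\kappa$ of a remaining filler.

Until a target is selected, the first column of the residual has norm at least $\|(1+\xi)\tilde f\|_2$. This gives (16). □

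**Proof of Theorem 1, lower bound.** Inequality (13) gives $\Gamma(T)\ge K$. For the other bound, take
$$\ell=L,\quad m=\lfloor T/2\rfloor,\quad b=\min\{m,\lfloor L-2T\rfloor+1\},\quad g=\xi=0,\quad\eta=3\theta.$$
Then $\ell-b\ge2T-1$ and $r\le T/2$, so $\zeta^2\le\frac13$. Also $1-2T/L<\theta$. Both conditions of Lemma 8 therefore hold.

After $T$ iterations exactly $m$ targets remain, and (14) gives
$$\|R_T\|_{\rm F}^2\ge cm\Bigl(1-\frac m{L-T}\Bigr)\ge m\Bigl(1-\frac mT\Bigr)\ge\frac{2T}9.$$
If $\mu T\ge\frac14$, then $b\le2\theta/\mu\le8\theta T$. Otherwise $\theta>\frac12$ and $b\le T/2\le\theta T$. In either case (15) gives $\sigma^2\le90\,\theta^3T/(K-1)$. Hence
$$\Gamma(T)\ge\frac{K-1}{405\,\theta^3}\ge\frac K{810\,\theta^3}.\qquad\square$$

**Proof of Theorem 2, lower bound.** Put $W=\theta^3/\mu$. In view of (13), it remains to show that $\Gamma(n)\ge KT/(1000\sqrt{Wn})$. If $n\le4W$, this already follows from (13).

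Suppose next that $3\theta/\mu>(K-1)T$. Then $\mu T<3\theta$, and $\theta>1-2\mu T$ forces $\theta>\frac17$. Thus $KT<6\theta/\mu<294W$. It follows that $KT/\sqrt{Wn}\le18\sqrt{KT/n}$, and (13) again suffices.

In the remaining case, put $\rho=\sqrt{W/n}<\frac12$. Choose $\ell\in[L,L+1)$ so that $m=\ell-T/(1-\rho)$ is an integer, and set
$$b=\lfloor\ell-2T\rfloor+1,\quad g=n,\quad\xi=0,\quad\eta=12\theta,\quad\kappa=2c\rho.$$
Since $m>\ell-2T$, we have $b\le m$. Moreover $2T-1\le\ell-b<2T$ and $b<\theta/\mu+2<3\theta/\mu\le(K-1)T$. Therefore $r\le T$, $\zeta^2\le\frac23$, and $1-\zeta>\frac16$. As $1-2T/\ell<\theta+\mu<2\theta$, Lemma 8 applies.

By (15), $(K-1)\sigma^2\le432\,cW+4c^2W\le437\,cW$. Now (16) gives
$$\Gamma(n)\ge\frac{(K-1)T}{437\sqrt{Wn}}\ge\frac{KT}{874\sqrt{Wn}}.\qquad\square$$

**Proof of Theorem 3, lower bound.** For $z\le1$, use (13). For $z>1$, put
$$\xi=\frac1{z-1},\qquad\rho=\frac1{(1+\xi)\sqrt{\mu n}},$$
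so that $\rho\to0$. Choose $\ell\in[L,L+1)$ so that $m=\ell-T/(1-\rho)$ is an integer, and take $b=m$ and $g=n$. Then $c\to1$, $m\sim1/\mu$, and
$$\zeta^2\le\frac m{(K-1)T}+\frac1T\longrightarrow0.$$
We can thus satisfy the hypotheses of Lemma 8 with $\eta\to1$ and $\kappa\sim(\mu n)^{-1/2}$. Since $(1+\xi)c\rho T\sim z/(\mu K)$, inequalities (16) and (15) become
$$\mu K\,\|R_n\|_{\rm F}^2\ge\frac{z^2}{z-1}-o(1),\qquad\mu K\,\sigma^2\le\frac1{z-1}+2+o(1).$$
The ratio of these bounds tends to $z^2/(2z-1)$.

Finally, $\Gamma(n)$ is nonincreasing in $n$. It eventually equals one when $z<1$, and its limit exceeds one when $z>1$. The first $n$ with $\Gamma(n)=1$ is therefore asymptotic to $\mu K^2T^2$. □

These results fix the order of the error at $n=T$ and the order of the number of iterations needed to reach a constant factor. Outside the regime of Theorem 3, they do not determine the order of $\Gamma(n)$ at every intermediate $n$.
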